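# When Can Robustness Be Learned from a Black Box?

Claude

*Autonomous unpublished manuscript*

## Abstract

Suggala, Prasad, Nagarajan and Ravikumar showed that accuracy and robustness do not conflict if a perturbation counts as adversarial only when it preserves the label of a base classifier, such as a human. They left open how to minimize the resulting risk with black-box access to that classifier. We show that this problem has a sharp threshold. Suppose the decision boundary has radius of curvature at least $r$, perturbations have norm at most $\epsilon<r$, and perturbed points within $\tau$ of the boundary are not counted. Let

$$\tau^*=\sqrt{5r^2-4r\sqrt{r^2-\epsilon^2}}-r\;\approx\;\epsilon^2/r .$$

If $\tau>\tau^*$, then for every class of VC dimension $D$ and every distribution on $\mathbb R^d$, both the standard and the adversarial risk can be brought below $\alpha$ with $\tilde O(D/\alpha)$ label queries. This is the cost of standard learning, up to logarithms, and no margin condition is needed. If $\tau<\tau^*$, there is a class of constant VC dimension on which the two risks sum to at least $1/2-o(1)$ for every learner making $e^{o(d)}$ queries. For finite classes with arbitrary perturbation sets, we give one combinatorial parameter that determines the query complexity up to the logarithm of the class size.

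## 1 Introduction

Accurate classifiers can often be fooled by very small changes to their input (Szegedy et al., 2013). The usual defense (Madry et al., 2018) minimizes

$$\Pr_{(x,y)}\big(\exists z:\ \|z-x\|\le\epsilon,\ f(z)\ne y\big), \tag{1}$$

and this goal can be incompatible with accuracy (Tsipras et al., 2019). Suggala et al. (2019) traced the conflict to perturbations that change the true label. They fixed a base classifier $g$ and allowed only those $z$ with $g(z)=g(x)$. The conflict then disappears, because $g$ itself is both accurate and robust. Their objective depends on the values of $g$ away from the data, and they proposed minimizing it with black-box access to $g$ as a direction for future work.

We briefly review what is known. For the risk (1), VC classes are learnable (Montasser et al., 2019), and Montasser (2026) and Hanneke and Shaeiri (2026) recently obtained the standard PAC rate. These learners know the perturbation sets, and their risk can vanish only when the classes are separated by a margin. Montasser et al. (2021) allow unknown perturbation sets, given an oracle that returns successful attacks.

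A second line of work studies the *exact-in-the-ball* risk, which requires $f=g$ throughout the ball around $x$. Random examples do not suffice for it (Gourdeau et al., 2019; Diochnos et al., 2020). Gourdeau et al. (2022), the work closest to ours, show that local label queries fail even for conjunctions. Their positive results use an oracle that searches the ball for a disagreement with $g$, and their query bounds rely on online mistake bounds. Label-preserving attacks on linear models are analyzed by Raghunathan et al. (2020) and Vilucchio et al. (2025). Perturbation sets adapted to each example appear in Balaji et al. (2019), and with consistency guarantees in Bhattacharjee and Chaudhuri (2021).

A human, however, can label a point but cannot search a high-dimensional ball. The part of the ball where $g$ changes its label may have exponentially small volume. The learner then cannot find it, and so cannot compute the perturbation sets of its own objective. It is therefore unclear whether the trade-off has been removed, or whether it returns once the classifier has to be learned.

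**Contributions.** We show that both outcomes occur, and we locate the boundary between them. Section 4 gives a learner that is accurate and robust at the label cost of standard learning whenever $\tau>\tau^*$. Section 5 shows that for $\tau<\tau^*$ the trade-off returns for every learner with subexponentially many queries. Section 6 shows that the positive result depends on the definition of Suggala et al., since the exact-in-the-ball risk stays exponentially hard for all $\tau<\epsilon$. Section 7 treats finite classes without any geometric assumption. Proofs are in the Appendix.

## 2 Preliminaries

Classifiers are maps $\mathbb R^d\to\{-1,1\}$. The norm is Euclidean, and $B(z,s)$ is the open ball of radius $s$ around $z$. Inputs follow a distribution $P$. The base classifier $g$ is an unknown member of a known class $\mathcal H$ of VC dimension $D\ge1$. The standard risk is $R(f)=P(f(x)\ne g(x))$. We make the customary measurability assumptions.

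A *learner* may draw unlabeled points from $P$ and may adaptively query $g$ at any points. A labeled example costs one query. The output $f$ need not lie in $\mathcal H$, and it has no access to $g$ at test time.

**Definition 1 (Regular Classifier).** A classifier $g$ is *$r$-regular* if every point $z$ lies in the closure of an open ball of radius $r$ on which $g$ equals $g(z)$.

In other words, a ball of radius $r$ rolls along both sides of the decision boundary. Fawzi et al. (2016) also measure the curvature of classifiers by inscribed balls. Regularity places no restriction on $P$, which may put all its mass next to the boundary.

## 3 Adversarial Risk with Tolerance

**Definition 2 (Adversarial Risk).** For a radius $\epsilon>0$ and a tolerance $\tau\ge0$, let

$$V_g(x)=\{x\}\cup\big\{z:\ \|z-x\|\le\epsilon,\ \ g=g(x)\text{ on }\{z\}\cup B(z,\tau)\big\}.$$

The *adversarial risk* and the *joint risk* of $f$ are

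$$R_{\rm adv}(f)=P\big(f(x)=g(x),\ \exists z\in V_g(x): f(z)\ne g(x)\big),$$

$$J(f)=R(f)+R_{\rm adv}(f)=P\big(\exists z\in V_g(x): f(z)\ne g(x)\big).$$

For $\tau=0$, $R_{\rm adv}$ is exactly the risk of Suggala et al. A positive $\tau$ excuses perturbed points on which the base classifier is itself borderline. Clean points are never excused. (Ashtiani et al. (2023) study a different tolerance, which enlarges the radius faced by the comparator.) The adversary knows $f$ and $g$ and has unlimited computation. We always have $J(g)=0$, and one of the two constant classifiers has $J\le1/2$.

For $0<\epsilon<r$, let $\tau^*$ be as in the abstract. It satisfies $\tau^*=(1+o(1))\epsilon^2/r$ as $\epsilon/r\to0$, and

$$\tau>\tau^*\iff\sqrt{(r+\tau)^2-\epsilon^2}+\sqrt{r^2-\epsilon^2}>2r. \tag{2}$$

## 4 Regular Classifier as Base Classifier

Our main theorem shows that above the threshold, robustness costs almost no additional labels.

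**Theorem 1.** *Let $0<\epsilon<r$ and $\tau>\tau^*$. There is a constant $C$, depending only on $\epsilon/r$ and $\tau/r$, with the following property. For every $d\ge2$, every class $\mathcal H$ of VC dimension $D$ and every $\alpha\in(0,1/2)$, some learner makes at most*

$$C\,\frac D\alpha\,\log^3(1/\alpha)\,\log^2 d$$

*queries and achieves $\mathbb E[R(f)+R_{\rm adv}(f)]\le\alpha$ for every $r$-regular $g\in\mathcal H$ and every $P$.*

The bound is optimal up to logarithms. Some classes of regular classifiers need $\Omega(D/\alpha)$ queries for standard risk alone (Appendix A.3). The theorem covers distributions on which every classifier has risk (1) at least $1/2$, and classes that have no online mistake bound. The learner uses $\tilde O(D^2/\alpha^2)$ unlabeled points. We do not claim that it is computationally efficient.

Queries away from the data are necessary when $\tau<\epsilon/2$. Let $P$ be uniform on two oppositely labeled points at distance $\epsilon$. The boundary may be a perpendicular hyperplane passing next to either point. These two cases give identical samples but demand opposite predictions at the midpoint.

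### 4.1 Outline of the Learner

The learner does not try to find every label-changing perturbation. It starts by demanding a constant prediction on the whole ball around each example. If some mixture of hypotheses nearly meets these demands, the hidden label changes do no harm. Otherwise, duality gives a distribution of perturbations on which *every* hypothesis often violates the demands. Since $g\in\mathcal H$, sampling from this distribution reveals label changes, however small their volume.

From one such point, the learner walks along the boundary toward the example and estimates the normal there. This step follows the decision-based attacks of Chen et al. (2020) and Rahmati et al. (2020). The learner then cuts the ball down to a set that contains the perturbations that count and on which $g$ is constant. Condition (2) is what allows a single tangent plane to determine such a set.

Capped multiplicative weights (Barak et al., 2009) organize this into polylogarithmically many rounds and make it tolerant of a few wrong answers. Each round can therefore be answered by an ordinary learned classifier, trained round by round as in Ross and Bagnell (2010). The resulting procedure makes no further queries, so it can be rerun on many subsamples. We finish with a version of the bagging argument of Montasser (2026) and Hanneke and Shaeiri (2026), extended to mixtures that fit only most of a sample.

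### 4.2 Noisy and Approximate Base Classifiers

If labels are random and $g$ is the Bayes rule, the objective "classification error plus $\lambda R_{\rm adv}$" exceeds its minimum by at most $\max(1,\lambda)J(f)$. So one classifier approximately minimizes it for all bounded $\lambda$. If each answer of the black box is independently correct with probability at least $1/2+\gamma$, it suffices to repeat each of the $Q$ queries $O(\gamma^{-2}\log(Q/\alpha))$ times.

Suppose instead that we can query only an $r$-regular $\tilde g\in\mathcal H$ that agrees with $g$ at every $z$ for which $g$ is constant on $B(z,\xi)$. Whenever $\tilde g(x)=g(x)$, the set $V_g(x)$ at tolerance $\tau+\xi$ lies in $V_{\tilde g}(x)$ at tolerance $\tau$. Learning from $\tilde g$ thus gives expected joint risk at most $\alpha+P(\tilde g\ne g)$ at tolerance $\tau+\xi$.

## 5 Importance of Tolerance

The threshold in Theorem 1 cannot be lowered.

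**Theorem 2.** *Let $0<\epsilon<r$ and $0\le\tau<\tau^*$. There are $c,C>0$, depending only on $\epsilon/r$ and $\tau/r$, such that for every $d\ge3$ there are a distribution $P$ and a finite class $\mathcal H$ of $r$-regular classifiers, of VC dimension at most $C$, with the following properties.*

1. **(Each risk alone.)** *One fixed classifier has $R\le Ce^{-cd}$ for all $g\in\mathcal H$, and another has $R_{\rm adv}=0$ for all $g\in\mathcal H$.*
2. **(Both risks.)** *For every learner making $Q$ queries, even one that knows $P$, some $g\in\mathcal H$ gives*
$$\mathbb E[R(f)+R_{\rm adv}(f)]\ge\tfrac12-C(Q+1)e^{-cd}.$$

Here a perfect classifier exists, and accuracy and robustness are each available without any queries. Yet no learner with $e^{o(d)}$ queries has a joint risk noticeably better than that of a constant classifier. The case $\tau=0$ answers the question of Suggala et al. negatively for their exact objective. Theorem 1 gives the tolerance at which the answer becomes positive.

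The same threshold holds for $\ell_p$ attacks, $2\le p\le\infty$, of radius $\epsilon d^{1/p-1/2}$. Such an attack has Euclidean norm at most $\epsilon$, so Theorem 1 applies. The proof of Theorem 2 uses only perturbations with $d-1$ nonzero coordinates of equal magnitude. After a slight decrease of $\epsilon$, these lie in the $\ell_p$ ball for all large $d$.

## 6 Importance of Label Preservation

One might expect the learner of Theorem 1 to recover $g$ near the data. In general this is impossible. Define the exact-in-the-ball risk with tolerance by

$$E(f)=P\big(\exists z:\ \|z-x\|\le\epsilon,\ g\text{ is constant on }B(z,\tau),\ f(z)\ne g(z)\big).$$

**Theorem 3.** *Let $0\le\tau<\epsilon<r$. There are $c,C>0$ such that for every $d\ge3$, some distribution and some class of $r$-regular classifiers of VC dimension at most $C$ force $\max_g\mathbb E[E(f)]\ge\frac12-CQe^{-cd}$ on every learner making $Q$ queries.*

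In the range $\tau^*<\tau<\epsilon$, the label-preserving risk is learnable on these classes with $O(\log^2d)$ queries at constant accuracy. The exact-in-the-ball risk needs $e^{\Omega(d)}$. The proof also shows that exponentially many queries are needed merely to tell whether the ball around a data point contains a label change.

## 7 Arbitrary Base Classifiers

We now drop the geometry. Let $\mathcal H$ be a finite class on any domain, with $|\mathcal H|\ge2$. Let $V_h(x)$ be any sets with $x\in V_h(x)\subseteq\{z:h(z)=h(x)\}$, and define $J$ as before. Say that $h$ *attacks $f$ at $x$* if $f(z)\ne h(x)$ for some $z\in V_h(x)$.

**Definition 3 (Hiding Number).** The *hiding number* $\mathfrak h$ is given by

$$\frac1{\mathfrak h}=\min_{f,\,x,\,\mu}\ \max_q\ \Pr_{h\sim\mu}\big(h(q)\ne f(q)\big).$$

Here $f$ ranges over all classifiers, $x$ and $q$ over the domain, and $\mu$ over distributions on the hypotheses that attack $f$ at $x$.

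The minimum is attained because only finitely many disagreement patterns occur. A large hiding number means that many base classifiers would expose $f$ at $x$, while no query tells more than a small fraction of them apart from $f$. It is a local, one-sided relative of approximate fingerprints (Angluin, 1990) and of the extended teaching dimension (Hegedűs, 1995).

**Theorem 4.** *For $\alpha\in(0,1/2)$, let $Q(\alpha)$ be the least number of queries with which some learner achieves $\mathbb E[J(f)]\le\alpha$ for all $g\in\mathcal H$ and all $P$. Then*

$$\left(\tfrac12-\alpha\right)\mathfrak h-1\ \le\ Q(\alpha)\ \le\ \left\lceil\frac{\mathfrak h\log_2|\mathcal H|}{\alpha}\right\rceil .$$

For base classifiers described by polynomially many bits, the trade-off can thus be avoided with polynomially many queries if and only if $\mathfrak h$ is polynomial.

The factor $\log|\mathcal H|$ cannot be replaced by the VC dimension. Nonconstant thresholds on $n$ points, with $V_h(x)=\{z:h(z)=h(x)\}$, have $\mathfrak h\le2$ and $D=1$. If $P$ is uniform on the two endpoints, then $J(f)<1/2$ forces $f=g$, which takes $\Omega(\log n)$ queries. This is why Theorem 1 needs a different argument.

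## 8 Summary and Future Work

Counting only label-preserving perturbations guarantees that an accurate and robust classifier exists. We determined when one can be learned from a black box. For regular base classifiers, the worst-case query complexity jumps at $\tau^*\approx\epsilon^2/r$ from exponential in the dimension to the standard PAC rate.

We have not treated $\tau=\tau^*$ or $\epsilon\ge r$. It also remains to find computationally efficient learners for specific classes, and to handle base classifiers outside $\mathcal H$.

---

## A Proof of Theorem 1

In Appendices A–C we rescale so that $r=1$. Here we also discard the members of $\mathcal H$ that are not regular, which does not increase $D$.

By (2), we can fix $\kappa\in(0,\tau/2)$, depending only on $\epsilon$ and $\tau$, such that $\bar\epsilon=\epsilon+\kappa+\sqrt{12\kappa}$ satisfies

$$\bar\epsilon<1-\kappa,\qquad \sqrt{(1+\tau-2\kappa)^2-\bar\epsilon^2}+\sqrt{(1-\kappa)^2-\bar\epsilon^2}>2. \tag{3}$$

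With $C_0$ a sufficiently large absolute constant, set

$$\eta=\frac\kappa{14},\qquad \sigma=\frac{\eta}{3\sqrt d},\qquad \beta=\frac1{200},\qquad m=\Big\lceil C_0\frac D\alpha\log^2\frac D\alpha\Big\rceil .$$

A *mixture* is a finitely supported distribution $\mu$ on $\mathcal H$. We write $\mathrm{err}_\mu(z,y)=\Pr_{h\sim\mu}(h(z)\ne y)$.

### A.1 Intermediate Results

**Lemma 1.** *If $g$ is $1$-regular and $p$ lies in the closure of both classes, there is a unit vector $n$ with $g=1$ on $B(p+n,1)$ and $g=-1$ on $B(p-n,1)$.*

*Proof.* Take positive points tending to $p$, and a limit point $c_+$ of the centers of their unit balls. Then $\|c_+-p\|\le1$ and $g=1$ on $B(c_+,1)$. Obtain $c_-$ in the same way. The two balls are disjoint, so $\|c_+-c_-\|\ge2$. This forces $c_\pm=p\pm n$ for a unit vector $n$. ∎

The next lemma reduces the perturbation sets to finite sets. Their size plays no role in the query bound.

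**Lemma 2.** *There is a lattice $\Gamma$, depending only on $\kappa$ and $d$, with the following property. Let*

$$U(x)=\{x\}\cup\big(\Gamma\cap B(x,\epsilon+\kappa)\big),\qquad V'(x)=\{x\}\cup\{z\in U(x):g=g(x)\text{ on }B(z,\tau-\kappa)\}.$$

*Then for every mixture $\mu$ and every $x$,*

$$\sup_{z\in V_g(x)}\mathrm{err}_\mu(z,g(x))\le3\max_{z\in V'(x)}\mathrm{err}_\mu(z,g(x)).$$

*Proof.* For $s<1$, an open unit ball whose closure contains $z$ contains a cap $\{z+w:\|w\|<s,\ n\cdot w>s^2/2\}$, where $n$ is a unit vector pointing toward its center. The cap's share of the volume of $B(z,s)$ tends to $1/2$ as $s\to0$. Fix $s\le\kappa$ for which the share exceeds $0.4$.

All these caps are congruent convex sets. So for a fine enough lattice $\Gamma$, each contains at least a third of the nonempty set $\Gamma\cap B(z,s)$. Hence every $h\in\mathcal H$ equals $h(z)$ on at least a third of that set, and

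$$\mathrm{err}_\mu(z,y)\le3\max_{w\in\Gamma\cap B(z,s)}\mathrm{err}_\mu(w,y).$$

If $z\in V_g(x)\setminus\{x\}$, then $\Gamma\cap B(z,s)\subseteq V'(x)$. The point $x$ itself lies in $V'(x)$. ∎

**Requests and hints.** The next two procedures never query $g$. They run in rounds on a batch $x_1,\dots,x_m$. In each round, every example submits a *request*, which is a distribution on $\mathbb R^d$, and the procedure receives one classifier, the *hint* for that round.

A request is *served* if the hint differs from $g$ with probability at most $\eta$ under it. To *ask for the label of $z$* is to request the point mass at $z$ and read the hint there. If this request is served, the answer is $g(z)$. An idle example asks for its own label. An example is *corrupted* if any of its requests, over the whole run, is not served.

**Procedure Cut.** The input is a point $x$, a label $y$ and a point $z\in U(x)$. Repeat the following pass.

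1. Bisect the segment $[x,z]$ a total of $\lceil2\log_2(1/\sigma)\rceil$ times. Each time, ask for the label of the midpoint. Keep the half farther from $x$ if the answer is $y$, and the nearer half otherwise. Let $q$ be an endpoint of the final segment.
2. Request the law of $q+\sigma w$, with $w$ uniform on the unit sphere, and let $h$ be the hint. Choose a unit vector $\hat n$ minimizing $\Pr_w\big(h(q+\sigma w)\ne y\,\mathrm{sign}(\hat n\cdot w)\big)$.
3. Let $\rho=\|x-q\|$ and $\Delta=\rho-\hat n\cdot(x-q)$. If $\Delta\le6\kappa$, return
$$W=\{x\}\cup\big(U(x)\cap B(q+\hat n,1-\kappa)\big).$$
Otherwise, replace $z$ by the point at distance $1-2\kappa$ from $q-\hat n$ on the ray from $q-\hat n$ through $x$.

**Lemma 3.** *For any hints, Cut returns within $\lceil1/\kappa\rceil$ passes. If $g(x)=y$, the input has $g(z)=-y$, and all requests are served, then*

$$V'(x)\subseteq W\subseteq\{u:g(u)=y\}.$$

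*Proof.* **Termination.** In each pass $\rho\le\|z-x\|<1$, and $\|x-(q-\hat n)\|^2=(1+\rho)^2-2\Delta$. Therefore

$$1-\rho\le\|x-(q-\hat n)\|\le1+\rho-\Delta/2 .$$

If $\Delta>6\kappa$, the new $z$ is at distance less than $\rho-\kappa$ from $x$. This can happen fewer than $1/\kappa$ times.

**The estimated normal.** Now assume the remaining hypotheses, with $y=1$ by symmetry. Consider a pass that starts with $g(z)=-1$. The final segment has oppositely labeled endpoints, so it contains a boundary point $p$ with $\|p-q\|\le\sigma^2$. Let $n$ be given by Lemma 1.

For $u=q+\sigma w$ we have $\|u-p\|\le2\sigma$. If $n\cdot w>3\sigma$, then

$$n\cdot(u-p)>2\sigma^2\ge\|u-p\|^2/2,$$

so $u\in B(p+n,1)$ and $g(u)=1$. Likewise, $n\cdot w<-3\sigma$ gives $g(u)=-1$. On the unit sphere, $\Pr(|n\cdot w|\le3\sigma)\le3\sigma\sqrt d=\eta$.

Hence the hint differs from $\mathrm{sign}(n\cdot w)$ with probability at most $2\eta$. By minimality, the same holds for $\hat n$. Two halfspaces at angle $\phi$ differ on a fraction $\phi/\pi$ of the sphere, so $\|\hat n-n\|\le4\pi\eta$. Since $4\pi\eta+\sigma^2\le\kappa$,

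$$g=1\text{ on }B(q+\hat n,1-\kappa),\qquad g=-1\text{ on }B(q-\hat n,1-\kappa). \tag{4}$$

In particular, the next pass also starts with $g(z)=-1$. So (4) holds in every pass, and $g=1$ on $W$.

**The returned set.** In the last pass, let $x'=q+\rho\hat n$. Then $\|x-x'\|^2=2\rho\Delta\le12\kappa$. Take $u\in V'(x)\setminus\{x\}$ and write $u=q+t\hat n+u_\perp$ with $u_\perp\perp\hat n$. Since $\|u-x'\|\le\bar\epsilon$, we have $\|u_\perp\|\le\bar\epsilon$ and $t>-1$.

If $t>1$, then $\rho\le1$ gives $\|u-(q+\hat n)\|\le\|u-x'\|<1-\kappa$, so $u\in W$.

Suppose $t\le1$. The ball $B(u,\tau-\kappa)$ is positive, so by (4) it is disjoint from $B(q-\hat n,1-\kappa)$. Thus $(1+t)^2+\bar\epsilon^2\ge(1+\tau-2\kappa)^2$. By (3),

$$0\le1-t\le2-\sqrt{(1+\tau-2\kappa)^2-\bar\epsilon^2}<\sqrt{(1-\kappa)^2-\bar\epsilon^2}.$$

So $\|u-(q+\hat n)\|^2\le(1-t)^2+\bar\epsilon^2<(1-\kappa)^2$, and again $u\in W$. ∎

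**Procedure Fit.** The input is a batch $x_1,\dots,x_m$. Ask for their labels and call the answers $y_i$. Set $W_i=U(x_i)$ and mark every example *open*. Let $\mathcal P$ be the set of probability vectors on $[m]$ with all entries at most $1/(\alpha m)$, and let $p^1$ be uniform. For $t=1,\dots,T$, where $T=\lceil\beta^{-1}\ln(1/\alpha)\rceil$, run the following phase.

1. Repeat $1/\beta$ times:
   - Solve the finite zero-sum game
   $$v=\min_\mu\sum_ip_i^t\max_{z\in W_i}\mathrm{err}_\mu(z,y_i)=\max_{\nu_1,\dots,\nu_m}\ \min_{h\in\mathcal H}\sum_ip_i^t\Pr_{z\sim\nu_i}(h(z)\ne y_i), \tag{5}$$
   where $\nu_i$ ranges over distributions on $W_i$.
   - Draw independent points $z_i$ from the optimal $\nu_i$ and ask for their labels.
   - For all open $i$ whose answer is $-y_i$, in parallel, replace $W_i$ by $\mathrm{Cut}(x_i,y_i,z_i)$ and mark $i$ *closed*.
2. Let $\mu_t$ attain the minimum in (5) for the current sets, and let $\ell_i^t=\max_{z\in W_i}\mathrm{err}_{\mu_t}(z,y_i)$.
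3. Let $p^{t+1}$ minimize $\mathrm{KL}(\cdot\,\|\,\tilde p)$ over $\mathcal P$, where $\tilde p_i\propto p_i^te^{\ell_i^t}$.

Return $\mu=\frac1T\sum_t\mu_t$. After padding with idle rounds, Fit has a fixed number of rounds,

$$k=O\big(\kappa^{-1}\log(d/\kappa)\log(1/\alpha)\big).$$

Call a mixture $\mu$ *good* for the batch if at most $2\alpha m$ indices have $\sup_{z\in V_g(x_i)}\mathrm{err}_\mu(z,g(x_i))>1/8$.

**Lemma 4.** *Fix any batch and any sequence of hints. With probability at least $1-1/240$ over the draws in Fit, either more than $\beta\alpha m$ examples are corrupted or the output is good.*

*Proof.* Because $g\in\mathcal H$, each repetition has $\sum_ip_i^t\Pr_{\nu_i}(g(z)\ne y_i)\ge v$. Also $\sum_i(p_i^t)^2\le1/(\alpha m)$. By Hoeffding's inequality, conditionally on the past,

$$\sum_ip_i^t\,\mathbb 1[g(z_i)\ne y_i]\ge v-\beta \tag{6}$$

except with probability $e^{-2\beta^2\alpha m}$. For large $C_0$, (6) holds in all $T/\beta$ repetitions with probability at least $1-1/240$. Assume this, and assume that at most $\beta\alpha m$ examples are corrupted. Their weight under any $p^t$ is then at most $\beta$.

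Let $i$ be uncorrupted. Then $y_i=g(x_i)$. By Lemma 3, $V'(x_i)\subseteq W_i$ at all times, and $g=y_i$ on $W_i$ once $i$ is closed. So if $g(z_i)\ne y_i$, the example is still open, and it is closed in this repetition.

By (6), each repetition therefore closes examples of weight at least $v-2\beta$. Within a phase, the weights are fixed and sum to one, and $v$ never increases because the sets only shrink. After $1/\beta$ repetitions we thus have $p^t\cdot\ell^t\le3\beta$.

For $u\in\mathcal P$, the Pythagorean inequality for KL projections gives

$$\mathrm{KL}(u\|p^{t+1})\le\mathrm{KL}(u\|p^t)-u\cdot\ell^t+\ln\sum_ip_i^te^{\ell_i^t}\le\mathrm{KL}(u\|p^t)-u\cdot\ell^t+6\beta,$$

where we used $e^a\le1+2a$ on $[0,1]$. Since $\mathrm{KL}(u\|p^1)\le\ln(1/\alpha)\le\beta T$, summing gives $\frac1T\sum_tu\cdot\ell^t\le7\beta$.

The uniform distribution on any set of at least $\alpha m$ indices lies in $\mathcal P$. So fewer than $\alpha m$ indices have $\frac1T\sum_t\ell_i^t>7\beta$. For every other uncorrupted index, $\mu$ has error at most $7\beta$ on $V'(x_i)$. By Lemma 2, it has error at most $21\beta<1/8$ on $V_g(x_i)$. ∎

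The last lemma turns a good fit into generalization. The device of fixing a leave-one-out witness for each example is due to Montasser (2026) and Hanneke and Shaeiri (2026).

**Lemma 5.** *Let $A$ be a random map from batches to mixtures. Suppose that for an independent batch $X\sim P^m$, $A(X)$ is good for $X$ with probability at least $1-1/120$. Then from $A$ and $2m-1$ fresh unlabeled points one can construct $f$ with $\Pr(J(f)>500\alpha)\le1/10$.*

*Proof.* Consider a $2\times m$ array of independent points $x_j\sim P$. A *selection* $I$ picks one cell from each column. It defines a batch, and $A$ maps this batch to a mixture $\mu_I$. Call $I$ good if $\mu_I$ is good for that batch.

For a cell $j$, let $f_j$ be the majority vote of the average of $\mu_I$ over the selections omitting $j$. Let $\gamma_j$ be the fraction of these selections that are not good. Neither $f_j$ nor $\gamma_j$ depends on $x_j$. We output $f_j$ for a uniformly random $j$.

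Call $j$ *vulnerable* if $\gamma_j\le1/6$ and $f_j(z_j)\ne g(x_j)$ for some $z_j\in V_g(x_j)$. Fix such a $z_j$, and put $z_j=x_j$ in the other cells. Now condition on $A$ and the array, and write $e_\mu(j)=\mathrm{err}_\mu(z_j,g(x_j))$.

For a vulnerable $j$, the average of $e_{\mu_I}(j)$ over $I\not\ni j$ is at least $1/2$. So at least a third of these selections have $e_{\mu_I}(j)\ge1/4$, and at least a sixth both have this property and are good. Half of all selections omit $j$. Hence, for uniform $I$,

$$\tfrac1{12}\,\#\{\text{vulnerable cells}\}\le\mathbb E_I\Big[\mathbb 1[I\text{ good}]\cdot\#\{j\notin I:e_{\mu_I}(j)\ge\tfrac14\}\Big]. \tag{7}$$

Let $s=\lceil128\ln(4m)\rceil+1$. Let $\mathcal E$ consist of the empty set and all sets

$$\big\{j:\text{at least }3s/16\text{ of }h_1(z_j),\dots,h_s(z_j)\text{ differ from }g(x_j)\big\},\qquad h_1,\dots,h_s\in\mathcal H.$$

By Sauer's lemma, $\ln|\mathcal E|=O(D\log^2m)$. For any mixture $\mu$, Hoeffding's inequality shows that, with positive probability, $s$ draws from $\mu$ estimate all $2m$ numbers $e_\mu(j)$ with error less than $1/16$. So some $S\in\mathcal E$ satisfies

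$$\{j:e_\mu(j)\ge1/4\}\subseteq S\subseteq\{j:e_\mu(j)>1/8\}.$$

If $\mu=\mu_I$ and $I$ is good, then $|S\cap I|\le2\alpha m$. Writing $Z_S=|S\setminus I|-2|S\cap I|$, the right side of (7) is therefore at most $4\alpha m+\mathbb E_I\max_{S\in\mathcal E}Z_S$.

For fixed $S$, the columns contribute independently to $Z_S$. Each contributes $0$, or $-1$, or a uniform element of $\{1,-2\}$. Since $e^{1/3}+e^{-2/3}<2$, we get $\mathbb E e^{Z_S/3}\le1$, and so $\mathbb E\max_SZ_S\le3\ln|\mathcal E|$. The fraction of vulnerable cells is thus at most

$$24\alpha+18\ln|\mathcal E|/m\le25\alpha$$

for large $C_0$. Averaging over $A$, the array and $j$ gives $\mathbb E\big[J(f_j)\mathbb 1[\gamma_j\le1/6]\big]\le25\alpha$. Also $\mathbb E\gamma_j\le1/120$. Two applications of Markov's inequality give $\Pr(J(f_j)>500\alpha)\le1/20+1/20$. ∎

### A.2 Main Argument

We use the following result of Haussler et al. (1994). Given $N$ independent examples from any distribution, labeled by a member of a class of VC dimension $D$, the one-inclusion predictor has expected error at most $2D/N$.

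**Learning the hints.** We learn hints $h_1,\dots,h_k$ in order. Given $h_1,\dots,h_{j-1}$, define a distribution $P_j$ by the following experiment. Draw a fresh batch from $P^m$ and run Fit with these hints and fresh randomness up to round $j$. Then pick a uniformly random example and draw a point from its request.

Sampling from $P_j$ needs no queries. Query $g$ at

$$N=\left\lceil\frac{480\,kD}{\beta\alpha\eta}\right\rceil$$

independent points from $P_j$, and let $h_j$ be the one-inclusion predictor. Then $\mathbb E\,P_j(h_j\ne g)\le2D/N$.

**Running on a fresh batch.** Let $A$ be Fit with these hints and an independent random seed. The requests in round $j$ depend only on the batch, the seed and the earlier hints. So, conditionally on all the hints, the expected error of $h_j$ on the request of a random example of a fresh batch is $P_j(h_j\ne g)$.

By Markov's inequality and a union bound over rounds, the expected fraction of corrupted examples is at most $2kD/(N\eta)\le\beta\alpha/240$. Hence more than $\beta\alpha m$ examples are corrupted with probability at most $1/240$. By Lemma 4, $A$ satisfies the hypothesis of Lemma 5. Since $A$ makes no queries, we obtain $f$ with $\Pr(J(f)>500\alpha)\le1/10$ from $kN$ queries in total.

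**Amplification.** Take the majority vote of $O(\log(1/\alpha))$ independent copies of this construction. With probability at least $1-\alpha$, at least three quarters of the copies have $J\le500\alpha$. Call these copies successful. If the vote errs somewhere in $V_g(x)$, then at least half of the copies err there. So at least a quarter of all copies are successful and err somewhere in $V_g(x)$. By Markov's inequality, the vote has $J\le2000\alpha$. Its expected joint risk is therefore at most $2001\alpha$.

The number of queries is

$$O\big(kN\log(1/\alpha)\big)=O\Big(\kappa^{-3}\,\frac D\alpha\,\log^2(d/\kappa)\log^3(1/\alpha)\Big),$$

and the number of unlabeled points is $O(m)$ times this. Replacing $\alpha$ by $\alpha/2001$ proves Theorem 1. ∎

### A.3 Optimality of the Rate

Take $D$ groups of $n\ge4$ unit balls, all far apart, and let $P$ be uniform on their centers. Let $g$ be positive on one uniformly random ball of each group and negative elsewhere. These classifiers are regular and form a class of VC dimension $D$.

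While fewer than $n/2$ balls of a group have been queried, a query discovers its positive ball with probability at most $2/n$. So after $Q$ queries, the expected number of groups that are discovered or at least half queried is at most $4Q/n$. Every other group contributes conditional expected error at least $1/(Dn)$. Thus $Q\le Dn/8$ leaves expected standard risk at least $1/(2n)$. For small $\alpha$, taking $n=\lfloor1/(4\alpha)\rfloor$ gives the bound $\Omega(D/\alpha)$.

## B Proof of Theorem 2

### B.1 Intermediate Results

The first lemma holds in the general setting of Section 7.

**Lemma 6.** *Let $\mu$ be a distribution on hypotheses that attack $f_0$ at $x$, with witnesses $z_h\in V_h(x)$. Suppose $\Pr_{h\sim\mu}(h(q)\ne f_0(q))\le\xi$ for every $q$. Let $P$ give $x$ with probability $1/2$, and otherwise give $z_h$ for $h\sim\mu$. Then for $g\sim\mu$, every learner that makes $Q$ queries has $\mathbb E[J(f)]\ge\frac12-(Q+1)\xi$, even if it knows $P$.*

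*Proof.* Fix the learner's randomness and its unlabeled data, which are independent of $g$. Let $F$ be its output when the queries are answered by $f_0$. With probability at least $1-Q\xi$, $g$ gives the same answers, and the output is $F$.

For independent $g,h\sim\mu$,

$$\mathbb E[J(F)]\ge\tfrac12\Pr\big(F(z_g)\ne g(x)\big)+\tfrac12\Pr\big(F(z_h)\ne g(z_h)\big).$$

Since $f_0(z_g)\ne g(x)$, the first probability equals $\Pr(F(z_g)=f_0(z_g))$. Since $g(z_h)=f_0(z_h)$ except with probability $\xi$, the second is at least $\Pr(F(z_h)\ne f_0(z_h))-\xi$. The points $z_g$ and $z_h$ have the same law, so $\mathbb E[J(F)]\ge(1-\xi)/2$. ∎

**Lemma 7.** *For $\theta\in(0,1)$ there is a set $\mathcal V$ of $N=\lfloor e^{(d-1)\theta^4/16}\rfloor$ unit vectors in $\{0\}\times\{\pm(d-1)^{-1/2}\}^{d-1}$ with $|v\cdot v'|\le\theta^2/2$ for distinct $v,v'$. For every $z$, fewer than $2/\theta^2$ vectors $v\in\mathcal V\cup-\mathcal V$ satisfy $v\cdot z>\theta\|z\|$.*

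*Proof.* For random signs, a given pair violates the first condition with probability at most $2e^{-(d-1)\theta^4/8}$. A union bound gives $\mathcal V$. If $j\ge1$ vectors satisfy $v\cdot z>\theta\|z\|$, the squared norm of their sum is greater than $j^2\theta^2$ and at most $j+j^2\theta^2/2$. Hence $j<2/\theta^2$. ∎

### B.2 Main Argument

**The class.** For small $b\in(0,\epsilon)$, let $\rho=\sqrt{(1+b)^2-\epsilon^2}$. As $b\to0$, the quantity $\sqrt{(2-\rho)^2+(\epsilon-b)^2}-1$ tends to $\tau^*$. So we can fix $b$ with

$$\rho\le1,\qquad\sqrt{(2-\rho)^2+(\epsilon-b)^2}-1>\tau. \tag{8}$$

Put $M=\sqrt{4+b^2}$ and $\theta=b/3$, and take $\mathcal V$ from Lemma 7. Let $f_0(z)=1$ if and only if $\|z\|\le M-1$.

For $v\in\mathcal V$ and $s\in[0,2]$, let $M_s=\sqrt{4+(s-b)^2}$ and

$$B_s=B(sv,M_s)=\{u:F_s(u)<0\},\qquad F_s(u)=\|u\|^2-M^2-2s(v\cdot u-b).$$

Let $\Omega_v=\bigcup_{s\in[0,2]}B_s$, and define $h_v(z)=1$ if and only if $B(z,1)\subseteq\Omega_v$. The positive region of $h_v$ is that of $f_0$ together with a flare in direction $v$. Let $\mathcal H=\{h_v:v\in\mathcal V\}$.

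**Regularity.** If $h_v(z)=-1$, some $c\notin\Omega_v$ has $\|z-c\|<1$, and $h_v=-1$ on all of $B(c,1)$.

Suppose $h_v(z)=1$, and let $G_s(u)=F_s(u)+1-\|u-z\|^2$. This function is affine in $s$ and affine in $u$, and it depends on $u$ only through $z\cdot u$ and $v\cdot u$. The sphere $\|u-z\|=1$ lies in the closure of $\Omega_v$, so $\min_sG_s\le0$ on it. Because $d\ge3$, any point inside the sphere can be moved to the sphere in a direction orthogonal to $z$ and $v$. Hence $\min_sG_s\le0$ on the whole closed ball.

By the minimax theorem, a single $s$ has $G_s\le0$ on that ball. Then $F_s<0$ on $B(z,1)$, that is, $\|z-sv\|\le M_s-1$. The closed ball of radius $M_s-1\ge1$ around $sv$ is positive, and it contains a closed unit ball containing $z$. So $h_v$ is $1$-regular.

**The flare is hidden.** We claim that

$$h_v(z)\ne f_0(z)\ \Longrightarrow\ v\cdot z>\theta\|z\|. \tag{9}$$

If $f_0(z)=1$, then $B(z,1)\subseteq B_0$, so $h_v(z)=1$. Suppose instead that $\|z\|>M-1$ and $v\cdot z\le\theta\|z\|\le b\|z\|/M$. Let $L=\max(\|z\|,M)$ and $c=Lz/\|z\|$, so that $\|c-z\|<1$. For all $s\in[0,2]$,

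$$F_s(c)\ge L^2-M^2-2sb\,\frac{L-M}{M}\ge(L-M)\Big(L+M-\frac{4b}M\Big)\ge0.$$

Thus $c\notin\Omega_v$ and $h_v(z)=-1$, which proves (9).

By Lemma 7, fewer than $2/\theta^2$ hypotheses differ from $f_0$ at any point. If $j$ points are shattered, at least $2^{j-1}$ hypotheses differ from $f_0$ at the first of them. So the VC dimension is at most $1+\log_2(2/\theta^2)$.

**Every $h_v$ attacks $f_0$ at the same point.** Let $x=\rho e_1$ and $z_v=x+\epsilon v$. Since $\rho\le1\le M-1$, we have $h_v(x)=f_0(x)=1$. Since $\|z_v\|=1+b>M-1$, we have $f_0(z_v)=-1$.

The point $c=2e_1+bv$ lies on the boundary of every $B_s$. Let $\lambda=1-\rho/2\in[1/2,1)$ and $s=b+(\epsilon-b)/\lambda\in[0,2]$. Then $z_v=(1-\lambda)c+\lambda sv$ lies on the radius of $B_s$ that ends at $c$. Hence $B(z_v,\|z_v-c\|)\subseteq B_s$, and $h_v=1$ within distance $\|z_v-c\|-1$ of $z_v$. By (8), this distance exceeds $\tau$. So $z_v\in V_{h_v}(x)$.

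**Conclusion.** Apply Lemma 6 with $\mu$ uniform and $\xi=2/(\theta^2N)$. This gives the distribution $P$ and part 2. For $v'\ne v$ we have $v\cdot z_{v'}\le\theta^2/2<\theta\|z_{v'}\|$. By (9), $f_0$ and $h_v$ differ on the support of $P$ only at $z_v$, so $R(f_0)=1/(2N)$. A constant classifier has $R_{\rm adv}=0$. This gives part 1. ∎

## C Proof of Theorem 3

Let $b=\epsilon-\tau$ and $\theta=b/3$, and take $\mathcal V$ from Lemma 7. For $v\in\mathcal V\cup-\mathcal V$, let $h_v$ be negative exactly on the closed unit ball around $(1+b)v$. These classifiers are $1$-regular. Let $P$ be the point mass at the origin.

Points of the negative ball satisfy $v\cdot z\ge b>\theta\|z\|$. So each point is negative for fewer than $2/\theta^2$ hypotheses, and the VC dimension is bounded as in Appendix B.

Fix the learner's randomness, and let $F$ be its output when every answer is $1$. For uniform $v$, the learner sees only these answers with probability at least $1-Q/(\theta^2N)$. On $\{\epsilon v\}\cup B(\epsilon v,\tau)$, the classifier $h_v$ is negative and $h_{-v}$ is positive. Whatever the value of $F(\epsilon v)$, we have $E(F)=1$ for at least one of these two targets. Hence $\mathbb E[E(f)]\ge\frac12-Q/(\theta^2N)$. ∎

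## D Proof of Theorem 4

**Lower bound.** Apply Lemma 6 to a minimizer in Definition 3, with $\xi=1/\mathfrak h$.

**Upper bound.** By the minimax theorem, for every $f$ and $x$ there is a distribution $\nu_{f,x}$ on the domain such that every $h$ attacking $f$ at $x$ satisfies

$$\Pr_{q\sim\nu_{f,x}}(h(q)\ne f(q))\ge1/\mathfrak h .$$

If no hypothesis attacks $f$ at $x$, choose $\nu_{f,x}$ arbitrarily.

We run the halving algorithm. At step $t=1,\dots,Q$, let $f_t$ be the majority vote of the hypotheses consistent with all answers so far. Draw $x_t\sim P$ and query a point $q_t\sim\nu_{f_t,x_t}$.

Given the past, $g$ attacks $f_t$ at $x_t$ with probability $J(f_t)$. So $f_t(q_t)\ne g(q_t)$ with probability at least $J(f_t)/\mathfrak h$. Each such event removes at least half of the consistent hypotheses, so it occurs at most $\log_2|\mathcal H|$ times. Therefore

$$\sum_{t=1}^Q\mathbb E[J(f_t)]\le\mathfrak h\log_2|\mathcal H| .$$

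Returning $f_t$ for a uniformly random $t$ gives expected joint risk at most $\mathfrak h\log_2|\mathcal H|/Q$. ∎
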